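# A Simple Proof of the Dynamic Regret Bound for the Discounted Online Newton Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Lamperski bounded the dynamic regret of online Newton methods with a forgetting factor. Their theorem gives the rate $\max\{O(\log T),O(\sqrt{TV})\}$ for exp-concave losses, where $V$ bounds the path length of the comparison sequence. We give a simpler proof for the same algorithm, in all three cases and with the same constants. We follow the value of a Gaussian density along the comparison sequence. Regret forces this value up, and it cannot exceed the peak of the density. The scalar inequality $\cosh s\le e^{s^2/2}$ takes the place of the trace and log-determinant estimates.

## 1 Introduction

Online learning deals with data that must be acted on as they arrive. In round $t=1,\dots,T$, a learner selects $\theta_t$ from a convex set $\mathcal S$, sees a loss function $f_t$, and pays $f_t(\theta_t)$. *Static regret* compares the total payment with that of one fixed point. In a changing environment, a more useful benchmark is a sequence $z_1,\dots,z_T\in\mathcal S$ of bounded path length, which gives the *dynamic regret*

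$$
\mathcal R_d=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),\qquad \sum_{t=2}^T\|z_t-z_{t-1}\|\le V .
$$

For exp-concave losses, the online Newton method of [3] has logarithmic static regret. Yuan and Lamperski [2] added a forgetting factor, as in recursive least squares, and bounded the dynamic regret. Their result is Theorem 3.1 of Yuan's thesis [1], and it underlies the first rate announced there. We take it as the main theorem of [1]. The separate results of [1] on gradient descent, online PCA and cumulative constraints are not treated here.

Later works analyze forgetting for regression losses [8, 9, 10]. Other algorithms attain the rate $\tilde O(1+T^{1/3}V^{2/3})$ [11, 12, 13, 14]. Those results concern other updates or particular losses, and the proof in [1, 2] is the simplest earlier proof of the full theorem that we know.

This paper contains the following:

1. A self-contained proof of the theorem, based on one pointwise inequality between Gaussian densities. It uses no traces, determinants, eigenvalues or relative entropies, and no integral is evaluated.
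2. A short extension in which the path length is replaced by the sum of squared steps.

The Gaussian view of the online Newton method comes from [5, 6], and the symmetrization we use is classical [7]. Section 4 describes what is borrowed and what is saved.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=x^\top Px$. We write $A\preceq B$ when $B-A$ is positive semi-definite. Integrals are over $\mathbb R^n$.

## 2 Discounted Online Newton Algorithm

We keep the assumptions of [1]. The set $\mathcal S\subset\mathbb R^n$ is compact and convex, and $\|x\|\le D$ on $\mathcal S$, where $D\ge1$. Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal S$. Each $f_t$ is also $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave.

The variants that use Hessians assume that $f_t$ is twice differentiable and $u$-smooth. As in [1], exp-concavity and smoothness are then used in their second-order form,

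$$
\alpha\nabla f_t(x)\nabla f_t(x)^\top\preceq\nabla^2f_t(x)\preceq uI. \tag{1}
$$

These variants also assume one of the following bounds for all $x,y\in\mathcal S$:

$$
f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\tfrac{\ell}{2}\|y-x\|^2, \tag{2a}
$$

$$
f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\tfrac12\|y-x\|^2_{\nabla^2f_t(x)}. \tag{2b}
$$

The first is $\ell$-strong convexity. The second holds for least-squares losses.

> **Algorithm 1: Discounted Online Newton Step [1, 2]**
>
> Fix $\epsilon>0$, $\eta>0$, $\gamma\in(0,1)$ and $\theta_1\in\mathcal S$, and set $P_0=\epsilon I$. In round $t$, play $\theta_t$ and set $\nabla_t=\nabla f_t(\theta_t)$. Take $M_t=\nabla_t\nabla_t^\top$ (quasi-Newton) or $M_t=\nabla^2f_t(\theta_t)$ (full Newton), and compute
> $$
> P_t=\gamma P_{t-1}+M_t,\qquad y_t=\theta_t-\tfrac1\eta P_t^{-1}\nabla_t,\qquad \theta_{t+1}=\operatorname*{argmin}_{x\in\mathcal S}\|x-y_t\|_{P_t}.
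> $$

**Theorem 1** ([1, Theorem 3.1]). *Run Algorithm 1 in one of the following ways:*

1. *with quasi-Newton steps and $\eta\le\frac12\min\{\frac1{4GD},\alpha\}$;*
2. *with full Newton steps and $\eta\le\ell/u$, on losses satisfying (1) and (2a);*
3. *with full Newton steps and $\eta\le1$, on losses satisfying (1) and (2b).*

*Then every comparison sequence in $\mathcal S$ of path length at most $V$ satisfies*

$$
\mathcal R_d\le-a_1T\log\gamma-a_2\log(1-\gamma)+\frac{a_3}{1-\gamma}V+a_4 .
$$

*With $(\kappa,b)=(1,G^2)$ in Case 1 and $(\kappa,b)=(\alpha,u)$ in Cases 2 and 3, the constants are*

$$
a_1=a_2=\frac{n}{2\kappa\eta},\qquad a_3=2\eta D(\epsilon+b),\qquad a_4=a_1\log\Big(1+\frac b\epsilon\Big)+2\eta\epsilon D^2 .
$$

The statement in [1] takes $\epsilon=1$. We first recall how the theorem yields the rates in Corollaries 3.1 and 3.2 of [1].

**Corollary 1.** *Let $T\ge2$ and, without loss of generality, $V\le 2DT$.*

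- *For fixed $\beta\in(0,1)$, the choice $\gamma=1-T^{-\beta}$ gives $\mathcal R_d\le O(T^{1-\beta}+\beta\log T+T^\beta V)$.*
- *The choice $\gamma=1-\frac12\sqrt{\max\{V,\log^2T/T\}/(2DT)}$ gives $\mathcal R_d\le\max\{O(\log T),O(\sqrt{TV})\}$.*

*Proof.* Let $\delta=1-\gamma$. In both cases $\gamma$ is bounded away from zero, and $-\log\gamma\le\delta/\gamma$. The bound of Theorem 1 is therefore $O(T\delta+\log(1/\delta)+V/\delta+1)$. Substituting $\delta$ gives both claims. ∎

### Proof of Theorem 1

Let $q_t(v)=\nabla_t^\top v+\frac\eta2\|v\|_{M_t}^2$. The assumptions on the losses enter only through

$$
\kappa\nabla_t\nabla_t^\top\preceq M_t\preceq bI,\qquad\quad f_t(z)-f_t(\theta_t)\ge q_t(z-\theta_t)\quad\text{for } z\in\mathcal S. \tag{3}
$$

The matrix inequalities are immediate in Case 1, and they are (1) otherwise. The lower bound follows from (2a) and $\eta M_t\preceq\ell I$ in Case 2, and from (2b) and $\eta M_t\preceq M_t$ in Case 3. In Case 1 it is the standard quadratic bound for exp-concave functions [3, Lemma 3], whose short proof is in the Appendix.

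Set $\lambda=\kappa\eta$. For $P\succ0$, define the probability density

$$
\varphi_P(v)=\frac{e^{-\lambda\eta\|v\|_P^2/2}}{Z(P)},\qquad Z(P)=\int e^{-\lambda\eta\|v\|_P^2/2}\,dv .
$$

Increasing $P$ decreases $Z(P)$, and rescaling $v$ gives $Z(cP)=c^{-n/2}Z(P)$ for $c>0$. In particular, $\varphi_{\gamma P}\ge\gamma^{n/2}\varphi_P$ pointwise.

We represent the state after round $t\ge0$ by the density

$$
p_t(x)=\varphi_{P_t}(x-\theta_{t+1}).
$$

The next lemma shows that regret against a point raises the density at that point.

**Lemma 1.** *For all $t\ge1$ and $z\in\mathcal S$,*

$$
p_t(z)\ \ge\ e^{\lambda(f_t(\theta_t)-f_t(z))}\,\varphi_{\gamma P_{t-1}}(z-\theta_t)\ \ge\ \gamma^{n/2}\,e^{\lambda(f_t(\theta_t)-f_t(z))}\,p_{t-1}(z).
$$

*Proof.* The second inequality is $\varphi_{\gamma P}\ge\gamma^{n/2}\varphi_P$. For the first, let

$$
h(v)=\varphi_{\gamma P_{t-1}}(v)\,e^{-\lambda q_t(v)} .
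$$

Write $s=\lambda\nabla_t^\top v$. By (3), $\lambda\eta\|v\|_{M_t}^2\ge s^2$. Also $\cosh s\le e^{s^2/2}$, by comparing Taylor coefficients. Hence

$$
\frac{h(v)+h(-v)}2\ \le\ \varphi_{\gamma P_{t-1}}(v)\,e^{-s^2/2}\cosh s\ \le\ \varphi_{\gamma P_{t-1}}(v),
$$

and so $\int h\le1$.

Since $P_t=\gamma P_{t-1}+M_t$, the function $h$ is proportional to $\exp\big(-\lambda\nabla_t^\top v-\frac{\lambda\eta}2\|v\|_{P_t}^2\big)$. Completing the square gives $h(v)=m\,\varphi_{P_t}(\theta_t+v-y_t)$ for a constant $m$, and $m=\int h\le1$.

Projection onto a convex set does not increase the distance to any of its points, so $\|z-\theta_{t+1}\|_{P_t}\le\|z-y_t\|_{P_t}$. Therefore

$$
p_t(z)\ \ge\ \varphi_{P_t}(z-y_t)\ \ge\ h(z-\theta_t)\ \ge\ e^{\lambda(f_t(\theta_t)-f_t(z))}\,\varphi_{\gamma P_{t-1}}(z-\theta_t),
$$

where the last step uses (3). ∎

We now follow the density along the comparison sequence. With $B=\epsilon+b/(1-\gamma)$,

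$$
P_t=\gamma^t\epsilon I+\sum_{i=1}^t\gamma^{t-i}M_i\preceq BI .
$$

The gradient of $\log p_t$ is $-\lambda\eta P_t(x-\theta_{t+1})$, whose norm on $\mathcal S$ is at most $2\lambda\eta DB$. Thus, for $t\ge2$,

$$
p_{t-1}(z_t)\ge e^{-2\lambda\eta DB\|z_t-z_{t-1}\|}\,p_{t-1}(z_{t-1}). \tag{4}
$$

Apply Lemma 1 at $z=z_t$ and (4) alternately, from $t=T$ downward. Since $p_T\le1/Z(P_T)\le 1/Z(BI)$ and $\|z_1-\theta_1\|\le2D$, we obtain

$$
\frac1{Z(BI)}\ \ge\ p_T(z_T)\ \ge\ \gamma^{nT/2}e^{\lambda(\mathcal R_d-2\eta DBV)}\,p_0(z_1)\ \ge\ \frac{\gamma^{nT/2}\,e^{\lambda(\mathcal R_d-2\eta DBV-2\eta\epsilon D^2)}}{Z(\epsilon I)} .
$$

By scaling, $Z(\epsilon I)/Z(BI)=(B/\epsilon)^{n/2}$. Taking logarithms gives

$$
\mathcal R_d\le-\frac{nT}{2\lambda}\log\gamma+\frac n{2\lambda}\log\frac B\epsilon+2\eta DBV+2\eta\epsilon D^2 . \tag{5}
$$

The theorem follows from $B\le(\epsilon+b)/(1-\gamma)$. ∎

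Inequality (5) agrees term by term with the explicit bound at the end of the proof in [1], where $1/\kappa$ and $b$ are called $c_2$ and $c_3$.

## 3 Extension to Squared Drift

The second inequality of Lemma 1 ignores the fact that forgetting widens the density. The extra width can be used to absorb small movements of the comparison sequence.

**Proposition 1.** *In each case of Theorem 1, suppose that $\sum_{t=2}^T\|z_t-z_{t-1}\|^2\le V_2$. Then (5) holds with $2\eta DBV$ replaced by $\frac{\eta\gamma B}{2(1-\gamma)}V_2$.*

*Proof.* Convexity gives $\gamma\|v+w\|_P^2\le\|v\|_P^2+\frac\gamma{1-\gamma}\|w\|_P^2$. Take $v=z_{t-1}-\theta_t$, $w=z_t-z_{t-1}$ and $P=P_{t-1}$. For $t\ge2$ this yields

$$
\varphi_{\gamma P_{t-1}}(z_t-\theta_t)\ge\gamma^{n/2}\exp\Big(-\frac{\lambda\eta\gamma B}{2(1-\gamma)}\|z_t-z_{t-1}\|^2\Big)\,p_{t-1}(z_{t-1}).
$$

Combine this with the first inequality of Lemma 1, and finish as before. ∎

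For $T\ge2$ and $V_2\le4D^2T$, choose $1-\gamma$ to be $(V_2/T)^{1/3}$ clipped to $[1/T,1/2]$. Then $\mathcal R_d\le O(\log T+T^{2/3}V_2^{1/3})$. This rate was obtained for square-loss regression, with a different algorithm, in [15].

## 4 Relation with Previous Results

**The original proof.** The argument in [1, 2] bounds the linearized regret, sums by parts, and cancels the resulting quadratic terms against the curvature of the losses. This leaves the sum $\sum_t\nabla_t^\top P_t^{-1}\nabla_t$, which needs a second argument. Each term is bounded by a trace, and the matrix inequality

$$
\operatorname{Tr}\big(P^{-1}(P-Q)\big)\le\log(\det P/\det Q)
$$

is imported from [4]. The determinants are then telescoped and bounded through the norm of $P_T$.

In the present proof that sum never arises, so the second argument is not needed. The summation by parts also disappears, because multiplying by $e^{-\lambda q_t}$ already turns $\gamma P_{t-1}$ into $P_t$. We share with [1, 2] the inequalities (3), the projection property, the bound on $P_t$, and the estimate behind (4).

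Evaluating the constant $m$ in Lemma 1 would turn $m\le1$ into the one-step log-determinant estimate, which explains why the constants agree. Symmetry gives $m\le1$ directly, and that is the only form in which the estimate is needed.

**Gaussian weights.** Van Erven and Koolen [5] and van der Hoeven, van Erven and Kotłowski [6] interpret undiscounted online Newton updates as Gaussian exponential weights. These are the closest earlier arguments. For quasi-Newton steps, $\int h\le1$ is a centered form of the Gaussian exp-concavity lemma [5, Lemma 10].

Those analyses introduce a comparison distribution, compute relative entropies and Gaussian integrals, and use a lemma on relative-entropy projections. In [6, Section 4], this leads back to the sum above. Evaluating the density at the single point $z_t$ avoids these steps. Gaussian weights also underlie the different algorithms of [12, 14].

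**Other ingredients.** Pairing $v$ with $-v$ and using $\cosh s\le e^{s^2/2}$ is a standard device for self-normalized sums of symmetric variables; see de la Peña [7]. Viewing forgetting as the flattening of a density is classical in recursive estimation [16]. The inequality $\varphi_{\gamma P}\ge\gamma^{n/2}\varphi_P$ plays the role of the retained weight in the fixed-share analysis of Herbster and Warmuth [17].

## 5 Conclusion

The dynamic regret bound for the discounted online Newton algorithm follows from one pointwise inequality, applied along the comparison sequence. The four terms of (5) come from the flattening in each round, the peak of the final density, the movement of the comparison sequence, and its initial distance from $\theta_1$.

## Appendix

**Proof of the lower bound in (3), Case 1.** The thesis [1] cites this bound. We include the argument of [3] for completeness.

Since $2\eta\le\alpha$, the function $e^{-2\eta f_t}=(e^{-\alpha f_t})^{2\eta/\alpha}$ is concave, so it lies below its tangent plane at $\theta_t$. Let $r=2\eta\nabla_t^\top(\theta_t-z)$, and note that $|r|\le4\eta GD\le\frac12$. Taking logarithms in the tangent inequality gives

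$$
2\eta\big(f_t(\theta_t)-f_t(z)\big)\le\log(1+r)\le r-\frac{r^2}4=-2\eta\,q_t(z-\theta_t).
$$

The second inequality holds because $r-r^2/4-\log(1+r)$ vanishes at $0$, and its derivative $\frac{r(1-r)}{2(1+r)}$ has the sign of $r$ on $(-1,1)$. ∎
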